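\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cL}{\mathcal{L}}

\title{Infinite Width Maximizes Average Sample Variance Decay\\ in Kaiming-Initialized ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaiming initialization holds the total variance of a ReLU network's pre-activations constant, yet the part that comes from variation over samples shrinks with depth. Luther and Seung calculated this decay at infinite width and saw in simulations that finite networks decay more slowly. We prove this for the network-averaged sample variance of fully connected networks with Gaussian weights and zero biases. For any widths, any depth and any sample distribution with a finite second moment, each layer loses at most as much sample variance as it would at infinite width. Behind this is a nonasymptotic inequality between kernels: the expected inner product of two activation vectors never exceeds its infinite width value. The gap is $O(1/n)$ uniformly in depth, where $n$ is the smallest hidden width, and we compute its leading term. For two distinct normalized inputs and equal widths, the expected squared distance per neuron at depth $L$ is asymptotic to $9\pi^2/L^2+2\Gamma/n$, with $\Gamma>0$ explicit, when $L$ and $n$ grow at any relative rates. For finitely many normalized inputs and $\sqrt n\ll L=O(n)$, we also find the limit law of the mean-to-standard deviation ratio of a single network.
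\end{abstract}

\section{Introduction}

Much of what is known about how a randomly initialized network treats two different inputs comes from the limit of infinite width. In that limit the inner product of two activation vectors follows a deterministic recursion \citep{cho,poole,daniely}, which defines the kernel of the associated Gaussian process \citep{lee}. \citet{luther} used this recursion to show that the initialization of \citet{he} preserves variance only in a weak sense. The total variance of a pre-activation stays fixed, but its variance over samples decays and its mean over samples takes over.

They also simulated finite networks and noticed that the infinite width curve for the mean-to-standard deviation ratio lay above all the finite width curves. If this is a law, the infinite width calculation gives a guarantee for the networks that people use, including narrow and deep ones for which it is a poor approximation. Existing finite width theory does not decide the matter. Exact distributions are known for a single input \citep{zavatone}. For several inputs there are expansions in the inverse width, whose natural parameter is depth over width \citep{yaida,roberts,hanin}, and scaling limits \citep{li}. For ReLU with several inputs, recent work evaluates even the first correction to the kernel numerically \citep{nica}.

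We prove that the bound is a law for the network-averaged statistics that Luther and Seung defined. In a fully connected ReLU network with Gaussian Kaiming weights and zero biases, \emph{the finite width kernel is at most the infinite width kernel, for every pair of inputs, every depth and every choice of widths}. The comparison holds for the increment of the kernel at each layer, so the gap never shrinks with depth (Theorem~\ref{thm:main}). For two hidden layers, the gap is a completely monotone function of the first width (Theorem~\ref{thm:layer}).

Jensen's inequality does not give this directly, because the kernel recursion is neither convex nor concave in the Gram matrix. The proof has three steps. A transport argument bounds the Laplace transform of a single neuron. An entropy representation of the ReLU kernel turns that bound into an inequality for a layer of any width. Finally, a change of coordinates makes the recursion concave, which lets the inequality pass through any number of layers.

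We then determine the size of the gap. It is $O(1/n)$ at all depths, where $n$ is the smallest hidden width (Theorem~\ref{thm:size}), and its leading term is valid uniformly in depth (Theorem~\ref{thm:exact}). For normalized inputs and equal widths, sample variance therefore decays until a depth of order $\sqrt n$ and then settles on a floor of order $1/n$. For a finite set of such inputs and depths $\sqrt n\ll L=O(n)$, the floor also appears in individual networks (Theorem~\ref{thm:single}).

\section{Background and Definitions}

Throughout, the network is a multilayer perceptron (MLP) with arbitrary widths $n_0,n_1,\ldots\ge1$, zero biases and independent Gaussian weights:
\begin{equation}
u^l=W^lx^{l-1},\qquad x^l=f(u^l),\qquad f(u)=\max(u,0),\qquad W^l_{ij}\sim\mathcal N(0,2/n_{l-1}).
\end{equation}
We write $\E$ for the average over networks and $\langle\cdot\rangle_t$ for the average over a fixed sample distribution with a finite second moment. The letters $C,C'$ denote absolute constants.

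\subsection{Sample Mean and Variance}

Following \citet{luther}, the network-averaged squared sample mean and sample variance are
\[
(m^l)^2=\E\langle u^l_i\rangle_t^2,\qquad (v^l)^2=\E\big[\langle (u^l_i)^2\rangle_t-\langle u^l_i\rangle_t^2\big].
\]
For two inputs $x^0_a,x^0_b$, the \emph{finite width kernel} is $k_l=\E[x^l_a\cdot x^l_b]/n_l$. If $a$ and $b$ are independent samples, then
\begin{equation}\label{eq:mv}
(m^{l+1})^2=2\langle k_l\rangle_{a,b},\qquad (m^{l+1})^2+(v^{l+1})^2=2\langle |x^0|^2/n_0\rangle_t .
\end{equation}
An upper bound on the kernel is thus a lower bound on the sample variance. We call an input \emph{normalized} if $|x^0|^2=n_0$.

\subsection{The Infinite Width Kernel}

Let $(\xi,\eta)$ be standard Gaussians with correlation $c$, and put $X=\sqrt2f(\xi)$ and $Y=\sqrt2f(\eta)$. We write $S=\sqrt{1-c^2}$ and $\eta=c\xi-S\omega$, where $\omega$ is a standard Gaussian independent of $\xi$. The arc-cosine kernel of \citet{cho} is
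\[
K(c)=\E[XY]=\frac{S+(\pi-\arccos c)\,c}{\pi},\qquad K'(c)=1-\frac{\arccos c}{\pi},\qquad K''(c)=\frac1{\pi S}.
\]
It is a convex increasing map of $[-1,1]$ onto $[0,1]$, and its power series has nonnegative coefficients. It satisfies
\begin{equation}\label{eq:K}
K(c)-K(-c)=c,\qquad \cL K=0,\qquad\text{where }\ \cL g=(1-c^2)g''+cg'-g .
\end{equation}

Let $c_0$ be the cosine between the two inputs, and let $\rho_0=|x^0_a||x^0_b|/n_0$. With $K^l$ the $l$-fold iterate and $c_l=K^l(c_0)$, the \emph{infinite width kernel} is $k^\infty_l=\rho_0c_l$. It is zero if either input is zero. Substituting it in \eqref{eq:mv} defines $m^l_\infty$ and $v^l_\infty$. We will use the known rate \citep{hayou}
\begin{equation}\label{eq:rate}
1-c_l\le\frac{9\pi^2}{2l^2}\quad(l\ge1),\qquad\qquad 1-c_l\sim\frac{9\pi^2}{2l^2}\quad\text{if }c_0<1 .
\end{equation}
To check it, note that $K(c)-c=\frac1\pi\int_c^1\arccos t\,dt\ge\frac{2\sqrt2}{3\pi}(1-c)^{3/2}$, with asymptotic equality as $c\to1$. Hence the increments of $(1-c_l)^{-1/2}$ are at least $\sqrt2/(3\pi)$ and tend to that value.

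\subsection{Gram Matrices}

Let $G^l$ be the Gram matrix of $x^l_a,x^l_b$ divided by $n_l$. For a positive semidefinite $2\times2$ matrix $G$ with diagonal entries $q_a,q_b$ and off-diagonal entry $A$, define
\[
\rho=\sqrt{q_aq_b},\qquad P=\rho K(A/\rho),\qquad N=\rho K(-A/\rho),\qquad F_j=\rho K^j(A/\rho).
\]
All of these are set to zero when $\rho=0$. Thus $F_0=A$, $F_1=P$ and $P-N=A$.

One layer is described by the random matrix
\[
G_{n,c}=\frac1n\sum_{i=1}^n\begin{pmatrix}X_i^2&X_iY_i\\X_iY_i&Y_i^2\end{pmatrix},\qquad \E G_{n,c}=\begin{pmatrix}1&K(c)\\K(c)&1\end{pmatrix},
\]
where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. Let $\hat c_l$ be the random cosine between $x^l_a$ and $x^l_b$. Since $f$ is positively homogeneous, any function of the form $F=\rho\,g(A/\rho)$ with $g$ bounded satisfies
\begin{equation}\label{eq:markov}
\E[F(G^{l+1})\mid G^l]=\rho(G^l)\,\E F(G_{n,c})\Big|_{n=n_{l+1},\ c=\hat c_l}.
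\end{equation}
In particular $k_{l+1}=\E P(G^l)$, and therefore
\begin{equation}\label{eq:increment}
k_{l+1}-k_l=\E N(G^l).
\end{equation}

\section{Finite Width Slows Sample Variance Decay at Every Layer}

\begin{theorem}\label{thm:main}
For all widths, all pairs of inputs and all $l\ge0$,
\[
0\le k_{l+1}-k_l\le k^\infty_{l+1}-k^\infty_l .
\]
The second inequality is strict if $l\ge1$, $\rho_0>0$ and $c_0<1$. Hence the gap $\Delta_l=k^\infty_l-k_l$ is nonnegative and nondecreasing in $l$. For every sample distribution with a finite second moment and every $l\ge1$,
\[
m^l\le m^l_\infty,\qquad v^l\ge v^l_\infty,\qquad 0\le(v^l)^2-(v^{l+1})^2\le(v^l_\infty)^2-(v^{l+1}_\infty)^2 .
\]
\end{theorem}

The core of the proof is the following statement about one layer.

\begin{theorem}\label{thm:layer}
For each $c\in(-1,1)$ there is an integrable function $J_c\ge0$ on $(0,1)$, positive on some interval, such that for every $n\ge1$,
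\begin{equation}\label{eq:moment}
N(\E G_{n,c})-\E N(G_{n,c})=\int_0^1\lambda^{n-1}J_c(\lambda)\,d\lambda .
\end{equation}
For linearly independent inputs, $\Delta_2$ is therefore a positive, strictly decreasing and completely monotone function of the width $n_1$.
\end{theorem}

The last sentence follows from \eqref{eq:increment}, which shows that $\Delta_2$ is $\rho_0$ times \eqref{eq:moment} at $n=n_1$, $c=c_0$. We treat one neuron first, then one layer, then the whole network.

\subsection{Analytic Calculation: One Neuron}

We begin with a one-dimensional inequality. Its proof uses the monotone transport method familiar from the Borell--Brascamp--Lieb inequalities \citep{borell,brascamp}. \citet{cordero} prove a tangent inequality of a similar kind for log-concave densities.

\begin{lemma}\label{lem:transport}
Let $\kappa>0$ and $D(t)=\kappa^2+t^2$. Let $g:\R\to\R$ be $B$-Lipschitz with $\int_\R g/D^2=0$. If $H=D+2g+B^2$ is positive on $\R$, then $\int_\R dt/H(t)\le\pi/\kappa$.
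\end{lemma}

\begin{proof}
The Lipschitz condition gives $(t-s)^2+B^2+2g(t)-2g(s)\ge0$. Equivalently,
\begin{equation}\label{eq:dual}
H(t)\ge\kappa^2-s^2+2st+2g(s)\qquad\text{for all }s,t .
\end{equation}
Let $Z=\int1/H$. Let $T$ be the increasing $C^1$ bijection of $\R$ that carries the probability density $\kappa/(\pi D)$ to the probability density $1/(ZH)$. Then
\[
H(T(s))=\frac{\pi}{\kappa Z}\,T'(s)D(s).
\]
Both $H(t)$ and $D(t)$ are asymptotic to $t^2$. Comparing tails gives $T(s)=O(1+|s|)$, and so $T'$ is bounded.

Put $t=T(s)$ in \eqref{eq:dual}, divide by $D(s)^2$ and integrate. The term $(\kappa^2-s^2)/D^2=(s/D)'$ integrates to zero, and so does $g/D^2$. Integrating the remaining term by parts gives
\[
\frac{\pi}{\kappa Z}\int\frac{T'}{D}\ \ge\ \int\frac{2sT}{D^2}\ =\ \int\frac{T'}{D}.
\]
The last integral is finite and positive, so $Z\le\pi/\kappa$.
\end{proof}

Fix $c\in(-1,1)$ and define
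\[
\psi(z_1,z_2)=\E\exp\Big(-\tfrac12\big(z_1f(\xi)+z_2f(\eta)\big)^2\Big).
\]
On the axes, $\psi(z,0)=\psi(0,z)=\frac12\big(1+(1+z^2)^{-1/2}\big)$. The next lemma says that the four points $(\pm z,0)$, $(0,\pm z)$ lie on a conic along which they maximize $\psi$.

\begin{lemma}\label{lem:conic}
For every $\kappa>1$ there is a real number $\beta$ such that
\[
z_1^2+2\beta z_1z_2+z_2^2=\kappa^2-1\qquad\Longrightarrow\qquad\psi(z_1,z_2)\le\tfrac12(1+1/\kappa).
\]
\end{lemma}

\begin{proof}
Write $\sigma=z_1^2+z_2^2$, $p=z_1z_2$ and $t_0=c/S$, so that $1+t_0^2=S^{-2}$. Define
\[
b(t)=f(c-St),\qquad H(t)=1+\sigma+S^2p^2+t^2+2p\,b(t),\qquad I(y)=\int_{t_0}^\infty\frac{dt}{1+y+t^2}.
\]
For $t\ge t_0$ we have $b(t)=0$. For $t\le t_0$ we have $H(t)=1+\sigma+2cp+(t-Sp)^2$. In both cases $H\ge1$.

\emph{Step 1: a formula for $\psi$.} On $\{\xi>0\}$ put $t=\omega/\xi$, so that $f(\eta)=\xi\,b(t)$. Integrating out $\xi$ shows that this half-plane contributes
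\[
\int_\R\frac{dt}{1+t^2+(z_1+z_2b(t))^2}
\]
to $2\pi\psi$. The part $t\ge t_0$, where $\eta\le0$, equals $I(z_1^2)$. In the other part, substitute $t=t_0-y$ and then multiply the variable $y$ by $1+S^2z_2^2$:
\begin{align*}
\int_0^\infty\frac{dy}{S^{-2}+z_1^2+2(Sp-t_0)y+(1+S^2z_2^2)y^2}
&=\int_0^\infty\frac{dy}{S^{-2}+\sigma+S^2p^2+2(Sp-t_0)y+y^2}\\
&=\int_{-\infty}^{t_0}\frac{dt}{H(t)} .
\end{align*}
By symmetry, the sector $\{\xi\le0<\eta\}$ contributes $I(z_2^2)$. The sector where both variables are nonpositive contributes $\pi-I(0)$. Thus
\begin{equation}\label{eq:psi}
2\pi\psi=\pi+\int_{-\infty}^{t_0}\frac{dt}{H}+I(z_1^2)+I(z_2^2)-I(0).
\end{equation}

\emph{Step 2: merging the last three terms.} For $y\ge0$, let $M=S^{-2}+y$. Then $I(y)=\int_0^\infty(M+2t_0s+s^2)^{-1}ds$. The substitution $s\mapsto M/s$ gives
\[
M\frac{dI}{dM}=-\int_0^\infty\frac{M\,ds}{(M+2t_0s+s^2)^2}=-\int_0^\infty\frac{s^2\,ds}{(M+2t_0s+s^2)^2},
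\]
which increases with $M$. So $I$ is a convex function of $w=\log(1+S^2y)$. A convex function $\Phi$ satisfies $\Phi(w_1)+\Phi(w_2)-\Phi(0)\le\Phi(w_1+w_2)$ for $w_1,w_2\ge0$. Hence
\[
I(z_1^2)+I(z_2^2)-I(0)\le I(\sigma+S^2p^2)=\int_{t_0}^\infty\frac{dt}{H},
\]
and \eqref{eq:psi} gives $2\pi\psi\le\pi+\int_\R1/H$.

\emph{Step 3: the choice of $\beta$.} Let $D=\kappa^2+t^2$ and $\beta=\int bD^{-2}\big/\int D^{-2}$. This number does not depend on $z_1,z_2$. On the conic, $1+\sigma=\kappa^2-2\beta p$, so $H=D+2g+S^2p^2$ with $g=p(b-\beta)$. The function $g$ is $S|p|$-Lipschitz and $\int g/D^2=0$. Lemma~\ref{lem:transport} gives $2\pi\psi\le\pi+\pi/\kappa$.
\end{proof}

\subsection{Analytic Calculation: One Layer, Any Width}

We now express $\E N$ through $n$-th powers of a one-neuron transform and compare level sets. The strategy recalls the proofs of sharp Khintchine inequalities by \citet{haagerup} and \citet{nazarov}.

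\begin{proof}[Proof of Theorem~\ref{thm:layer}]
\emph{Step 1: the kernel as an integral of entropies.} Let $\Lambda(x)=x\log x$, with $\Lambda(0)=0$. For positive semidefinite $G$, let $Q_\tau=q_a+2A\tau+q_b\tau^2$. We claim that
\begin{equation}\label{eq:log}
2\pi^2(P+N)=\int_0^\infty\big[\Lambda(Q_\tau)+\Lambda(Q_{-\tau})-2\Lambda(q_a)-2\Lambda(\tau^2q_b)\big]\frac{d\tau}{\tau^2}.
\end{equation}
The integrand is nonnegative because $\Lambda$ is convex and superadditive. Both sides vanish if $\rho=0$. Otherwise, replace $\tau$ by $\tau\sqrt{q_a/q_b}$. The terms containing $\log q_a$ cancel, and the claim reduces to the case $q_a=q_b=1$.

In that case both sides are even in $A$. At $A=0$ the left side is $4\pi$, and the right side is
\[
2\int_0^\infty\frac{\log(1+\tau^2)}{\tau^2}\,d\tau+2\int_0^\infty\log(1+\tau^{-2})\,d\tau=4\pi .
\]
For $|A|<1$, the second derivative of the right side is $4\int_\R d\tau/Q_\tau=4\pi/\sqrt{1-A^2}$. This equals $4\pi^2K''(A)$, the second derivative of the left side. Monotone convergence covers $|A|=1$, which proves \eqref{eq:log}.

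Now take $G=G_{n,c}$, and write $\Ent Q=\E\Lambda(Q)-\Lambda(\E Q)$. We have $P+N=A+2N$, where $A$ is linear in $G$. Also $\Ent(\tau^2q_b)=\tau^2\Ent Q_0$. Applying \eqref{eq:log} to $\E G$ and to $G$, and using Tonelli's theorem, we get
\begin{equation}\label{eq:ent}
4\pi^2\big[N(\E G)-\E N(G)\big]=\int_0^\infty\big[2(1+\tau^2)\Ent Q_0-\Ent Q_\tau-\Ent Q_{-\tau}\big]\frac{d\tau}{\tau^2}.
\end{equation}

\emph{Step 2: separating out the width.} The variable $Q_\tau$ is the average of $n$ independent copies of $(X+\tau Y)^2$. The mean and Laplace transform of one copy are
\[
\mu_\tau=1+2K(c)\tau+\tau^2>0,\qquad \ell_\tau(s)=\E e^{-s(X+\tau Y)^2}=\psi(2\sqrt s,\,2\tau\sqrt s).
\]
By Jensen's inequality, $\ell_\tau(s)\ge e^{-s\mu_\tau}$. For $x\ge0$ and $\mu>0$,
\[
x\log\frac x\mu-x+\mu=\int_0^\infty\big[e^{-sx}-e^{-s\mu}+s(x-\mu)e^{-s\mu}\big]\frac{ds}{s^2},
\]
since both sides and their first derivatives vanish at $x=\mu$, and both have second derivative $1/x$. The integrand is nonnegative. Taking $x=Q_\tau$ and $\mu=\mu_\tau$, averaging, and replacing $s$ by $ns$ gives
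\[
\Ent Q_\tau=\frac1n\int_0^\infty\big[\ell_\tau(s)^n-e^{-ns\mu_\tau}\big]\frac{ds}{s^2}
=\int_0^\infty\int_{e^{-s\mu_\tau}}^{\ell_\tau(s)}\lambda^{n-1}\,d\lambda\,\frac{ds}{s^2}.
\]
For $0<\lambda<1$, define $R_\lambda(\tau)=1/\sup\{s:\ell_\tau(s)>\lambda\}$, with $1/\infty=0$. This quantity does not depend on $n$. Exchanging the two integrals gives
\[
\Ent Q_\tau=\int_0^1\lambda^{n-1}\Big[\frac{\mu_\tau}{\log(1/\lambda)}-R_\lambda(\tau)\Big]d\lambda .
\]
Since $\mu_\tau+\mu_{-\tau}=2(1+\tau^2)\mu_0$, the bracket in \eqref{eq:ent} equals $\int_0^1\lambda^{n-1}j(\lambda,\tau)\,d\lambda$, where
\[
j(\lambda,\tau)=R_\lambda(\tau)+R_\lambda(-\tau)-2(1+\tau^2)R_\lambda(0).
\]

\emph{Step 3: $j$ is nonnegative.} We have $\ell_0(s)=\frac12\big(1+(1+4s)^{-1/2}\big)$. If $\lambda\le\frac12$, then $R_\lambda(0)=0$ and there is nothing to prove. Otherwise write $\lambda=\frac12(1+1/\kappa)$ with $\kappa>1$, so that $R_\lambda(0)=4/(\kappa^2-1)$. With $\beta$ from Lemma~\ref{lem:conic}, we claim that
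\begin{equation}\label{eq:tangent}
R_\lambda(\tau)\ge(1+2\beta\tau+\tau^2)\,R_\lambda(0)\qquad\text{for all }\tau\in\R .
\end{equation}
This is clear if the right side is nonpositive. If it is positive, call it $1/s$. The point $(2\sqrt s,2\tau\sqrt s)$ lies on the conic of Lemma~\ref{lem:conic}, so $\ell_\tau(s)\le\lambda$. Since $\ell_\tau$ is nonincreasing, $R_\lambda(\tau)\ge1/s$. Adding \eqref{eq:tangent} at $\tau$ and $-\tau$ cancels $\beta$ and gives $j\ge0$.

Tonelli's theorem now yields \eqref{eq:moment} with
\[
J_c(\lambda)=\frac1{4\pi^2}\int_0^\infty j(\lambda,\tau)\frac{d\tau}{\tau^2}.
\]
The case $n=1$ shows that $J_c$ is integrable. Finally, for $\tau\ne0$ the limit of $\ell_\tau(s)$ as $s\to\infty$ is $\lambda_0=\Pr(\xi\le0,\eta\le0)<\frac12$. For $\lambda\in(\lambda_0,\frac12)$ we therefore have $R_\lambda(\pm\tau)>0=R_\lambda(0)$, and so $J_c(\lambda)>0$.
\end{proof}

\subsection{Analytic Calculation: Any Depth}

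The map $(\rho,c)\mapsto(P,N)=(\rho K(c),\rho K(-c))$ is a bijection from $(0,\infty)\times[-1,1]$ onto the closed positive quadrant without its origin. We can thus define a continuous function $h\ge0$, homogeneous of degree one, by
\[
h\big(\rho K(c),\rho K(-c)\big)=\rho K(-K(c)),\qquad h(0,0)=0 .
\]
By \eqref{eq:K}, an infinitely wide layer acts in these coordinates as
\begin{equation}\label{eq:wide}
(P,N)\ \longmapsto\ \big(P+h(P,N),\ h(P,N)\big).
\end{equation}

\begin{lemma}\label{lem:concave}
The function $h$ is concave, nondecreasing in $P$ and strictly increasing in $N$.
\end{lemma}

\begin{proof}
The random variables $X$ and $\sqrt2\,\omega\mathbf 1_{\xi>0}$ are orthonormal. The unit vector $Y$ has inner product $K(c)$ with the first. By Gaussian integration by parts, it has inner product $-SK'(c)$ with the second. Bessel's inequality gives $K^2+S^2K'^2\le1$.

Let $\phi(c)=K(-K(c))=K(K(c))-K(c)$. The chain rule and the equation $\cL K=0$, used at $c$ and at $K(c)$, give
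\[
\cL\phi=-\big(1-K^2-S^2K'^2\big)\,K''(K)\le0\qquad\text{on }(-1,1).
\]
The ratio $y=N/P=1-c/K$ has derivative $-S/(\pi K^2)<0$ in $c$, and $h(1,y)=\phi/K$. Therefore
\[
\frac{d}{dy}h(1,y)=-\pi\,\frac{\phi'K-\phi K'}{S},\qquad\quad
\frac{d}{dc}\,\frac{\phi'K-\phi K'}{S}=\frac{K\cL\phi-\phi\cL K}{S^3}\le0 .
\]
The slope of $h(1,y)$ is nondecreasing in $c$, hence nonincreasing in $y$. So $h(1,\cdot)$ is concave, and $h$ is concave by homogeneity and continuity.

A concave function that is homogeneous of degree one is superadditive. Monotonicity follows from $h\ge0$ and $h(0,1)=K(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:layer} gives $\E N(G_{n,c})<K(-K(c))$ for $|c|<1$. The same holds at $c=-1$, where $A=0$, $N=\rho/\pi$ and $\E\rho<\frac12\E(q_a+q_b)=1$. At $c=1$ both sides vanish. Write $P_l=P(G^l)$ and $N_l=N(G^l)$. By \eqref{eq:markov}, Lemma~\ref{lem:concave} and Jensen's inequality,
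\[
\E N_{l+1}\le\E h(P_l,N_l)\le h(\E P_l,\E N_l),\qquad\quad \E P_{l+1}=\E P_l+\E N_{l+1}.
\]
The infinite width values $(\rho_0K(c_l),\rho_0K(-c_l))$ start at the same point and follow \eqref{eq:wide}. Since $h$ is monotone, induction gives
\[
\E P_l\le\rho_0K(c_l),\qquad \E N_l\le\rho_0K(-c_l)=k^\infty_{l+1}-k^\infty_l .
\]
If $\rho_0>0$ and $c_0<1$, the second inequality is strict at $l=1$. It stays strict because $h$ is strictly increasing in $N$. The claims about the kernel now follow from \eqref{eq:increment} and $k_0=k_0^\infty$. The claims about $m^l$ and $v^l$ follow from \eqref{eq:mv}.
\end{proof}

\subsection{Qualitative Explanation for the Slower Decay}

The squared distance between two activation vectors has a radial part and an angular part:
\begin{equation}\label{eq:split}
|x^l_a-x^l_b|^2/n_l=(\sqrt{q_a}-\sqrt{q_b})^2+2(\rho-A).
\end{equation}
An infinitely wide layer leaves the radial part unchanged and shrinks the angular part. A finite layer also stretches the two vectors by different random factors. This moves some of their separation into the radial part, whose expectation no later layer can reduce.

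The expected angular part, on the other hand, is \emph{smaller} at finite width, as Theorem~\ref{thm:size} will show. The two effects compete, and Theorem~\ref{thm:main} says that the radial effect always wins.

That outcome depends on the joint law of two ReLU outputs. If the pair $(X,Y)$ in Theorem~\ref{thm:layer} were centered Gaussian, the left side of \eqref{eq:moment} would vanish at every width, because $\Ent Q_\tau$ would be proportional to $\E Q_\tau$. If $X$ and $Y$ took the values $\pm1$, the inequality would reverse, by convexity of $K$.

\section{Finite Width Leaves a Floor of Sample Variance}

We next ask how large the gap is. The basic quantity is
\[
\gamma(c)=\tfrac18\E(X^2-Y^2)^2=\tfrac12\big[3-3cK(c)-(1-c^2)K'(c)\big].
\]
The closed form follows from $\E X^4=6$ and the second-order arc-cosine kernel of \citet{cho}, which gives $\E X^2Y^2=6cK+2(1-c^2)K'$. Note that $\gamma(c)>0$ for $c<1$, and $\gamma(0)=5/4$.

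\subsection{Bounds at Every Width and Depth}

\begin{theorem}\label{thm:size}
For all widths, all nonzero inputs and all $L\ge1$,
\begin{equation}\label{eq:chain}
0\le\Delta_L\le\rho_0-\E\rho(G^L)\le C\rho_0\sum_{l=1}^L\frac{1-c_{l-1}}{n_l}\le\frac{C'\rho_0}{\min_{1\le l\le L}n_l}.
\end{equation}
The second inequality is equivalent to the angular bound $\E(\rho-A)(G^L)\le\rho_0(1-c_L)$. Moreover,
\begin{equation}\label{eq:floor}
\rho_0-k_L\ge\frac{\rho_0\,\gamma(c_0)}{n_1+11}.
\end{equation}
\end{theorem}

\begin{proof}
Define the one-layer defects
\[
\delta_{n,j}(c)=K^{j+1}(c)-\E F_j(G_{n,c}),\qquad \delta_n(c)=1-\E\rho(G_{n,c})=\tfrac12\E(\sqrt{q_a}-\sqrt{q_b})^2 .
\]

\emph{Step 1: $0\le\delta_{n,j}\le\delta_n$.} We have $\delta_{n,0}=0$. For $j\ge1$, \eqref{eq:wide} and Lemma~\ref{lem:concave} show by induction that $F_j$ is a concave nondecreasing function of $(P,N)$. Both $\E P(G_{n,c})$ and $\E N(G_{n,c})$ are at most their values at $\E G_{n,c}$. Jensen's inequality gives $\delta_{n,j}\ge0$.

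For the upper bound, let $\alpha+\alpha'x$ be the tangent to the convex function $K^j$ at $x=K(c)$. Then $\alpha\le K^j(0)\le1$ and $F_j\ge\alpha\rho+\alpha'A$. Taking expectations gives $\delta_{n,j}\le\alpha\delta_n\le\delta_n$.

\emph{Step 2: $\gamma(c)/(n+11)\le\delta_n(c)\le C(1-c)/n$.} We may assume $c<1$. Let $d_i=X_i^2-Y_i^2$ and $s_i=X_i^2+Y_i^2$. Let $U=(q_a-q_b)^2/(q_a+q_b)$, with $0/0=0$. Then $\frac14\E U\le\delta_n\le\frac12\E U$. Exchanging $X_i$ and $Y_i$ preserves their law, fixes $s_i$ and flips the sign of $d_i$. Cross terms therefore vanish, and
\[
\E U=\E\frac{d_1^2}{\sum_is_i}\le2\,\E\Big[(X_1-Y_1)^2\,\frac{s_1}{\sum_is_i}\Big]\le2\,\E\big[(X_1-Y_1)^2(1+s_1)\big]\ \E\frac1{1+V},
\]
where $V$ counts the indices $i\ge2$ with $s_i\ge1$. This count is binomial with success probability greater than $1/5$, so $\E(1+V)^{-1}\le5/n$. The other expectation is at most $C(1-c)$, by $|X-Y|\le\sqrt2|\xi-\eta|$ and Cauchy--Schwarz.

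For the lower bound, Cauchy--Schwarz and the same symmetry give
\[
\E U\ge\frac{\big(\E(q_a-q_b)^2\big)^2}{\E\big[(q_a-q_b)^2(q_a+q_b)\big]}=\frac{(\E d_1^2)^2}{\E[d_1^2s_1]+2(n-1)\E d_1^2}.
\]
Here $s_1\le4(\xi^2+\omega^2)$. Since $d_1^2$ is homogeneous of degree four in $(\xi,\omega)$, polar coordinates give $\E[d_1^2(\xi^2+\omega^2)]=6\,\E d_1^2$. Hence $\E U\ge\E d_1^2/(2n+22)$, and $\E d_1^2=8\gamma(c)$.

\emph{Step 3: summing over layers.} By \eqref{eq:markov}, telescoping gives
\begin{equation}\label{eq:telescope}
\Delta_L=\sum_{l=1}^L\E\big[\rho(G^{l-1})\,\delta_{n_l,L-l}(\hat c_{l-1})\big],\qquad
\rho_0-\E\rho(G^L)=\sum_{l=1}^L\E\big[\rho(G^{l-1})\,\delta_{n_l}(\hat c_{l-1})\big].
\end{equation}
Step 1 gives the second inequality in \eqref{eq:chain}, and with it the angular bound at every depth. By Step 2 and the angular bound, the $l$-th term of either sum is at most
\begin{equation}\label{eq:term}
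\frac C{n_l}\,\E(\rho-A)(G^{l-1})\le\frac{C\rho_0(1-c_{l-1})}{n_l}.
\end{equation}
Together with \eqref{eq:rate}, this proves \eqref{eq:chain}. Finally, $k_L\le\E\rho(G^L)\le\rho_0(1-\delta_{n_1}(c_0))$, and Step 2 gives \eqref{eq:floor}.
\end{proof}

\subsection{The Leading Term, Uniformly in Depth}

For $c<1$ and $j\ge0$, write $g=K^j$ and $\bar c=K(c)$, and define
\[
\gamma_j(c)=\big(g(\bar c)-\bar c\,g'(\bar c)\big)\gamma(c)-\tfrac12g''(\bar c)\,\E\Big(XY-\tfrac{\bar c}2(X^2+Y^2)\Big)^2,\qquad
\Gamma(c)=\sum_{l\ge0}\gamma(K^l(c)).
\]

\begin{theorem}\label{thm:exact}
Fix nonzero inputs with $c_0<1$, and let $n=\min_{1\le l\le L}n_l$. As $n\to\infty$, uniformly in the depth $L$ and the widths,
\begin{equation}\label{eq:expansion}
\Delta_L=\rho_0\sum_{l=1}^L\frac{\gamma_{L-l}(c_{l-1})}{n_l}+o(1/n).
\end{equation}
Every coefficient $\gamma_j$ is nonnegative, and $0<\Gamma(c_0)<\infty$. If the inputs are normalized and all hidden widths equal $n$, then as $L,n\to\infty$ at any relative rates,
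\begin{equation}\label{eq:two}
\frac{\E|x^L_a-x^L_b|^2}{n}=2(1-k_L)=(1+o(1))\Big(\frac{9\pi^2}{L^2}+\frac{2\Gamma(c_0)}{n}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Each $K^j$ is a power series with nonnegative coefficients that sum to one. Its first three derivatives are therefore bounded on compact subsets of $(-1,1)$, uniformly in $j$. Also $|F_j|\le\rho$. Let $c$ range over a compact subset of $[-1,1)$, and let $G=G_{n,c}$. The two bounds show that the second-order Taylor expansion of $F_j$ at $\E G$ has remainder $O(\|G-\E G\|^3)$ everywhere, uniformly in $j$ and $c$. The expectation of this remainder is $O(n^{-3/2})$.

The second differential of $F_j$ at $\E G$ is
\[
g''(\bar c)\Big(dA-\tfrac{\bar c}2(dq_a+dq_b)\Big)^2-\tfrac14\big(g(\bar c)-\bar c\,g'(\bar c)\big)(dq_a-dq_b)^2 .
\]
It follows that $n\delta_{n,j}(c)\to\gamma_j(c)$, uniformly in $j$ and locally uniformly in $c\in[-1,1)$. The derivative bounds also make the $\gamma_j$ locally equicontinuous. Steps 1 and 2 of the previous proof give $0\le\gamma_j(c)\le C(1-c)$ and $\gamma(c)\le C(1-c)$.

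Fix $l$ and let $n\to\infty$. By the law of large numbers, $\hat c_{l-1}\to c_{l-1}$ and $\rho(G^{l-1})\to\rho_0$ in probability. The second moment of $\rho(G^{l-1})$ stays bounded, and $n_l\delta_{n_l,j}\le2C$. So $n_l$ times the $l$-th term of the first sum in \eqref{eq:telescope} differs from $\rho_0\gamma_{L-l}(c_{l-1})$ by $o(1)$, uniformly in $L$.

By \eqref{eq:term} and \eqref{eq:rate}, the terms with $l>l_0$ contribute at most $C'\rho_0/(l_0n)$ to that sum. The same holds for the sum in \eqref{eq:expansion}. Letting $n\to\infty$ and then $l_0\to\infty$ proves \eqref{eq:expansion}.

Since $K^j(0)\to1$, the sum of the other coefficients of $K^j$ tends to zero. Hence $\gamma_j(c)\to\gamma(c)$ for $c<1$. Dominated convergence gives $\sum_{l\le L}\gamma_{L-l}(c_{l-1})\to\Gamma(c_0)$ as $L\to\infty$. Now \eqref{eq:two} follows from $1-k_L=(1-c_L)+\Delta_L$ and \eqref{eq:rate}.
\end{proof}

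The sample variance $(v^{L+1})^2$ is the average of the left side of \eqref{eq:two} over pairs of samples. For orthogonal inputs, summing the series numerically gives $\Gamma(0)\approx10.6$. The two terms of \eqref{eq:two} are then equal at $L\approx2\sqrt n$.

\section{The Floor Appears in Individual Networks}

Activation norms become log-normal when depth is comparable to width \citep{haninnica}, so an average over networks need not describe a typical network. We therefore also consider the ratio that \citet{luther} measured in each simulated network,
\[
r^l=\bigg(\frac{\sum_i\langle u^l_i\rangle_t^2}{\sum_i\big(\langle(u^l_i)^2\rangle_t-\langle u^l_i\rangle_t^2\big)}\bigg)^{1/2}.
\]

\begin{theorem}\label{thm:single}
Let the sample distribution be uniform on $T\ge2$ fixed, distinct, normalized inputs with pairwise cosines $c_{ab}$. Let all hidden widths equal $n\to\infty$, and let $L/\sqrt n\to\infty$ with $L=O(n)$. Then
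\[
\frac{n}{(r^{L+1})^2}\ \longrightarrow\ \frac1{2T^2}\sum_{a,b}(\zeta_a-\zeta_b)^2\qquad\text{in distribution},
\]
where $\zeta$ is a centered Gaussian vector with $\operatorname{Var}(\zeta_a-\zeta_b)=2\Gamma(c_{ab})$ for $a\ne b$. For orthogonal inputs, the limit is $\Gamma(0)\chi^2_{T-1}/T$.
\end{theorem}

\begin{proof}
Let $\nu^l_a=|x^l_a|/\sqrt{n_l}$. With probability tending to one, none of these vanishes for $l\le L$.

\emph{Norms stay away from zero.} Each layer multiplies $(\nu_1^l)^2$ by an independent copy of $q=\frac1n\sum_iX_i^2$, which has mean $1$ and variance $5/n$. By a Chernoff bound, all $L$ factors exceed $\frac12$ with probability tending to one. On that event, $\log q\ge(q-1)-(q-1)^2$ for each factor. Since $L=O(n)$, the sums of $q-1$ and of $(q-1)^2$ are bounded in probability. So $\nu_1^l/\nu_1^L$ is bounded in probability, uniformly in $l\le L$.

\emph{Early layers.} Given layer $j$, the vector $\big((\nu_a^{j+1}/\nu_a^j)^2\big)_a$ is an average of $n$ independent copies of $(2f(\xi_a)^2)_a$. Here the $\xi_a$ are standard Gaussians whose correlations are the cosines at layer $j$, which tend in probability to $K^j(c_{ab})$. Apply the central limit theorem one layer at a time, and take square roots. For fixed $l$, the vector $\big(\sqrt n(\nu^l_a/\nu^l_1-1)\big)_a$ converges to a centered Gaussian vector $\zeta^{(l)}$ with $\zeta^{(l)}_1=0$ and
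\[
\operatorname{Var}\big(\zeta_a^{(l)}-\zeta_b^{(l)}\big)=2\sum_{j<l}\gamma(K^j(c_{ab})).
\]
As $l\to\infty$, these vectors converge in distribution to a vector $\zeta$ as in the statement.

\emph{Late layers.} Condition on layer $l$, and let $\hat c_l$ be the cosine between inputs $a$ and $1$ there. Applying \eqref{eq:chain} to the remaining layers gives
\[
n\,\E\Big[\Big(\frac{\nu^L_a}{\nu^l_a}-\frac{\nu^L_1}{\nu^l_1}\Big)^2\ \Big|\ \text{layer }l\Big]\le2C\sum_{j\ge0}\big(1-K^j(\hat c_l)\big).
\]
By \eqref{eq:rate}, the right side is a continuous function of $\hat c_l$ that vanishes at $1$. It thus tends to zero in probability when $n\to\infty$ and then $l\to\infty$. The same is then true of
\[
\sqrt n\Big(\frac{\nu^L_a}{\nu^L_1}-\frac{\nu^l_a}{\nu^l_1}\Big)=\frac{\nu^l_a}{\nu^l_1}\cdot\frac{\nu^l_1}{\nu^L_1}\cdot\sqrt n\Big(\frac{\nu^L_a}{\nu^l_a}-\frac{\nu^L_1}{\nu^l_1}\Big).
\]
Hence $\big(\sqrt n(\nu^L_a/\nu^L_1-1)\big)_a\to\zeta$ in distribution.

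\emph{The ratio.} By Theorem~\ref{thm:size} and \eqref{eq:rate}, the angular part of \eqref{eq:split} has expectation at most $9\pi^2/L^2=o(1/n)$. Therefore $n|x^L_a-x^L_b|^2/|x^L_1|^2\to(\zeta_a-\zeta_b)^2$, jointly in $a,b$. In particular, $|\langle x^L\rangle_t|/|x^L_1|\to1$ in probability.

The independent matrix $W^{L+1}$ multiplies the squared norms of $\langle x^L\rangle_t$ and of the differences $x^L_a-x^L_b$ by factors that tend to $2$ in probability. The denominator of $(r^{L+1})^2$ equals $\frac1{2T^2}\sum_{a,b}|u^{L+1}_a-u^{L+1}_b|^2$, which gives the limit. For orthogonal inputs, the differences $\zeta_a-\zeta_b$ have the same joint law as those of independent $\mathcal N(0,\Gamma(0))$ variables.
\end{proof}

\section{Discussion}

For Gaussian ReLU MLPs without biases, the infinite width kernel bounds the true kernel from above, with an error of $O(1/n)$ at all depths. The sample variance of normalized data is a small difference of kernel values, however. Its infinite width approximation loses relative accuracy at a depth of order $\sqrt n$, when depth over width is still small. By \eqref{eq:chain}, the width of layer $l$ enters the error bound with a weight of $O(1/l^2)$, so at equal widths the floor is set mainly by the early layers.

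Several earlier works describe parts of this picture. \citet{jakub} derived approximate formulas showing that angles shrink faster at finite width. This may seem to conflict with the slower decay seen by \citet{luther}. Theorems~\ref{thm:main} and~\ref{thm:size} show that both effects hold exactly in expectation, one for the whole distance \eqref{eq:split} and the other for its angular part. \citet{labatie} argued that deep unnormalized networks compress their signal onto a line, and Theorem~\ref{thm:single} gives the spread of the samples along that line.

\citet{agrawal} showed that one finite bottleneck in an otherwise infinite network keeps the kernel from degenerating at large depth. The mechanism behind \eqref{eq:floor} is the same, and \eqref{eq:expansion} adds up its effect over all layers. The closest comparison theorems that we know are those of \citet{pleiss}, who used Jensen's inequality to compare the tails and characteristic functions of deep Gaussian processes across widths. The inequality proved here concerns the covariance itself.

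One observation of Luther and Seung is only partly settled. Their simulations suggest that the decay is monotone in width. Theorem~\ref{thm:layer} proves this for two hidden layers. At any depth, Theorem~\ref{thm:main} gives the comparison with infinite width and \eqref{eq:expansion} gives monotonicity to leading order, but we have not compared two arbitrary finite widths. Theorem~\ref{thm:main} also concerns the ratio $m^l/v^l$ of network averages, and makes no claim about the average of the ratios $r^l$. Biases, convolutions and skip connections are outside the scope of our proofs.

\end{document}
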